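# General-Purpose Offline Goal-Conditioned Reinforcement Learning via Random Detours

Claude

*Autonomous unpublished manuscript*

## Abstract

Offline goal-conditioned reinforcement learning (GCRL) is meant to produce one policy that serves whichever start–goal tasks are requested later. Existing guarantees with general function approximation either need the test distribution in advance or need the data to cover each goal separately. For undirected data, the latter costs a factor at least linear in the number $n$ of goals. We determine the price of dropping both requirements. Consider test distributions whose tasks, together with their return trips, are covered only on average. For every $k$, we learn a single subgoal planner that succeeds on all such distributions at once. It takes $2k-1$ times the comparator's horizon, and its sample complexity depends on $n$ only through $n^{1/k}$. This holds in every finite stochastic MDP with a finite realizable model class. Conversely, any learner allowed $K$ times the horizon needs $n^{\Omega(1/K)}$ samples, on deterministic instances where $\mathrm{polylog}(n)$ samples suffice if the test distribution is known. A slowdown of order $\log n/\log\log n$ is therefore necessary and sufficient for polylogarithmic dependence on the number of goals. We also show that the return trips are necessary and that the $N^{-1/2}$ rate is optimal up to logarithms.

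## 1 Introduction

The case for offline GCRL rests on reuse. A policy is trained once on logged data, and a user or a higher-level controller later decides which goals to request from which states. Ma et al. [1] motivate GoFAR in this way, and they train it on data as undirected as random actions.

Current theory does not support this use. The bound for GoFAR [1, Theorem 4.1] and its end-to-end successor [2] scale with the per-goal density ratio $\sup_{s,a,g} d^*(s,a;g)/d^O(s,a;g)$. Suppose the data do not depend on the commanded goal. Among $n$ disjoint goals, one has data mass at most $1/n$. Any policy that spends a constant fraction of its time at its goal then has ratio $\Omega(n)$, and $n$ is typically exponential in the dimension of the goal space.

A weaker requirement averages over a distribution $q$ of start–goal tasks *before* comparing with the data distribution $\mu$:
$$\mathbb E_{x\sim q}\big[d^{\pi^*}_x(s,a)\big]\le C\,\mu(s,a)\quad\text{for all }(s,a).\tag{1}$$
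Here $d^{\pi^*}_x$ counts the visits that a comparator policy makes on task $x$. The constant $C$ can be small even if no single task is covered. A *specialist*, which is told $q$, can exploit (1) by standard pessimism. A *generalist* must commit to its policy before $q$ is chosen.

In this paper, we ask whether a generalist can match the specialists. With known dynamics it can, because one policy is optimal for all tasks simultaneously. With finite data, we find that it must give up either sample efficiency or speed. Our contributions are:

1. **An algorithm.** Random Detour Planning uses $2k-1$ times the comparator's horizon $H$. With $\tilde O(kHC^2n^{1/k}\log|\mathcal M|/\eta^2)$ samples, where $\mathcal M$ is the model class, it has excess failure probability $\eta$ on every distribution whose round trips satisfy (1). It is not told $q$, $\mu$ or $C$ (Theorem 4.5). A variant handles abstract goals (Theorem 4.6).
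2. **A matching tradeoff.** Slowdown $K$ requires $n^{1/(9K)}$ samples (Theorem 5.1). This places the threshold for polylogarithmic sample complexity at $K=\Theta(\log n/\log\log n)$ (Corollary 5.2).
3. **Necessity of the remaining losses.** The growth of the comparator's failure probability, the dependence on $C/\eta$, and the round-trip assumption are each unavoidable (Theorems 5.1, 5.3 and 5.4).

## 2 Related Work

**Offline Goal-Conditioned Reinforcement Learning.** GoFAR [1] learns by regularized occupancy matching and also yields a subgoal planner. Zhu and Zhang [2] prove a polynomial sample complexity for a modified version under per-goal coverage. For stochastic dynamics they assume a realizable model class, as we do. Yang et al. [3] study generalization to unseen goals. GoFAR and methods based on hindsight relabeling [4] are never told how starts and goals will be paired at test time, so our lower bounds apply to them.

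**Pessimism.** Pointwise penalties do not use the test distribution, but their guarantees scale with the number of states or the feature dimension [5, 6]. For general function classes, pessimism is applied at a given initial distribution [7, 8]. Our specialist is a variant of the model-based algorithm of Uehara and Sun [8]. To our knowledge, the price of not knowing the task distribution has not been determined before.

**Oblivious Routing.** The idea of routing through random waypoints is due to Valiant and Brebner [9]. Undirected graphs with known capacities admit polylogarithmically competitive oblivious routings [10], also with polylogarithmic hop stretch [11, 12]. Tradeoffs of the form $n^{O(1/k)}$ are known for length-constrained expander decompositions, and Bodwin et al. [13] prove a bound $O(kn^{1/k})$ at length $2k-1$ for the underlying extremal problem.

Our dynamics are directed and stochastic, and the capacities $\mu$ are seen only through samples. In directed graphs, the competitive ratio can be $\Omega(\sqrt n)$ even for symmetric demands or Eulerian graphs [14, 15]. We avoid this barrier by abandoning a small mass of tasks. Our lower bounds start from the two-choice idea of Azar et al. [16]. The tensor construction that makes this idea survive detours appears to be new.

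**Other Tools.** We use the classical entropy increments of random walks [17, 18], boosting with Bregman projections [19], and a reweighting argument in the style of [20].

## 3 Problem Formulation

**Goal-Conditioned Reinforcement Learning.** The MDP has a finite state space $S$, finite action sets, and an unknown transition kernel $T^*$. Fix a set $G\subseteq S$ of $n\ge2$ goal states, possibly $G=S$. A *task* is a pair $x=(s,g)$ of distinct states of $G$, and $X$ is the set of tasks. A policy is told the task and may use randomness and history.

Let $F^t_T(x,\pi)$ be the probability under kernel $T$ that $\pi$, started at $s$, fails to hit $g$ within $t$ steps. Let $d^\pi_x$ give the expected number of uses of each state–action pair under $T^*$, during the first $H$ steps and before $g$ is hit.

For a nonnegative measure $q$ on $X$, write $q^\top(s,g)=q(g,s)$ and $m_q(s)=\sum_g q(s,g)$. We call $q$ *symmetric* if $q=q^\top$. We write $\langle q,f\rangle=\sum_x q(x)f(x)$, and $\|\cdot\|$ is the $\ell_1$ norm.

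**Offline GCRL.** The learner knows a finite class $\mathcal M\ni T^*$. It receives $N$ independent transitions with $(s,a)\sim\mu$ and $s'\sim T^*(\cdot\mid s,a)$. The distribution $\mu$ is unknown, and $\mu(s)$ denotes its state marginal.

**Definition 3.1.** A distribution $q$ on $X$ is *$(H,\delta,C)$-covered* if some policy $\pi^*$ satisfies (1) and has $F^H_{T^*}(x,\pi^*)\le\delta$ on the support of $q$. It is *round-trip $(H,\delta,C)$-covered* if $(q+q^\top)/2$ is $(H,\delta,C)$-covered.

The comparator $\pi^*$ may depend on $q$, and it may return by a different route. The environment may contain traps and one-way transitions. A policy evaluated at horizon $KH$ has *slowdown* $K$.

## 4 Random Detour Planning

We first describe the algorithm (Section 4.1) and then analyze it (Sections 4.2–4.4). Its inputs are $H$, $\delta$, an integer $k\ge1$ and a confidence level $\zeta\in(0,1)$. Assume that $N$ is even, and set
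$$K=2k-1,\qquad \iota=\log\frac{2N|\mathcal M|}{\zeta},\qquad \varepsilon=\frac{30H\iota}{N}.$$
Proofs are in Appendix B.

### 4.1 Algorithm

**Specialists.** Let $\mathcal V$ contain the models whose log-likelihood on the first $N/2$ transitions is within $\iota$ of the maximum. Define the excess failure probability and the *certified risk* by
$$\ell_T(x,\pi)=\big(F^H_T(x,\pi)-2\delta\big)_+,\qquad R(q)=\min_\pi\max_{T\in\mathcal V}\ \langle q,\ell_T(\cdot,\pi)\rangle .$$
The specialist $\pi_q$ is a minimizer.

**Proposition 4.1.** *The function $R$ is monotone, positively homogeneous, convex and continuous. With probability at least $1-\zeta/2$, we have $T^*\in\mathcal V$ and $R(q)\le C\varepsilon$ for every $C$ and every $(H,\delta,C)$-covered $q$. On this event, such a $q$ satisfies*
$$\mathbb E_{x\sim q}F^H_{T^*}(x,\pi_q)\le2\delta+C\varepsilon.$$

A specialist is accurate only on average, and a different test distribution may concentrate on its errors. We therefore replace each task by a random sequence of *legs* that, in aggregate, resemble the tasks the specialist was trained on.

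For a strictly positive distribution $\rho$ on $G$, which stands in for $\mu$, define the compact convex sets
$$\mathcal K=\{q\ge0\text{ symmetric}:\|q\|\le1,\ R(q)\le\varepsilon\},\qquad \mathcal K_\rho=\{q\in\mathcal K:m_q\le\rho\}.$$
Also set
$$\tau=\sqrt{8Kn^{1/k}\varepsilon},\qquad\beta=\frac{\tau}{4n^{1/k}},\qquad\mathcal P=\{p:\|p\|=1,\ \tau p\in\mathcal K_\rho\}.$$

**Detours.** A symmetric distribution $p$ defines a reversible random walk $W(s,s')=p(s,s')/m_p(s)$ on the support of $m_p$. When this walk starts from $m_p$, each of its steps has law $p$. For $p\in\mathcal P$, put $c(s)=\tau m_p(s)/\rho(s)\in[0,1]$.

For a task $(s,g)$, define a measure $\tilde\Gamma_p^{s,g}$ on routes $s=z_0,\dots,z_K=g$ as follows. Give each waypoint $w$ the weight
$$\min\{c(s),c(g)\}\cdot\min\{W^{k-1}(s,w),\,W^k(g,w)\},\tag{2}$$
which we take to be zero if $c(s)c(g)=0$. Draw a $(k-1)$-step walk from $s$ and a $k$-step walk from $g$, both conditioned to end at $w$. The route is the first walk followed by the reversal of the second.

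Let $\Gamma^{s,g}_p$ be the average of $\tilde\Gamma^{s,g}_p$ and the reversal of $\tilde\Gamma^{g,s}_p$. Its total mass $v_p(s,g)\in[0,1]$ is symmetric in $s$ and $g$.

> **Algorithm 1: Random Detour Planning, given $\rho$.**
>
> 1. For $t=1,\dots,B=\lceil16\log n/\beta\rceil$, choose the training distribution
> $$p_t=\arg\min_{p\in\mathcal P}\ \Big\langle p,\sum_{j<t}v_{p_j}\Big\rangle+\mathrm{KL}(p\,\|\,\mathrm{Unif}(X))$$
> and compute its specialist $\pi_{p_t}$. Put $\bar v=\frac1B\sum_tv_{p_t}$. If $\mathcal P$ is empty, put $\bar v=0$.
> 2. Given a task $x$ with $\bar v(x)\ge\beta/2$, draw an index $t$ and a route $z$ with probability $\Gamma^x_{p_t}(z)/(B\bar v(x))$. On other tasks, act arbitrarily.
> 3. Run $\pi_{p_t}$ on the legs $(z_0,z_1),\dots,(z_{K-1},z_K)$ in turn, for at most $H$ steps each.

### 4.2 Overlap and Load Properties

The first property below says that the two walks in (2) meet often enough, with no assumption on mixing. The second says that the legs are dominated by the training distribution, however starts and goals are paired.

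**Proposition 4.2.** *Let $p\in\mathcal P$.*

*(a) We have $\langle p,v_p\rangle\ge\beta$.*

*(b) For every symmetric $q$ with $m_q\le\rho$ and every $f:X\to[0,\infty)$,*
$$\sum_xq(x)\sum_z\Gamma_p^x(z)\sum_{i=1}^Kf(z_{i-1},z_i)\le K\tau\langle p,f\rangle .$$

Step 1 repeatedly selects certified distributions that the earlier detours serve poorly. This turns (a) into a guarantee for all of $\mathcal K_\rho$.

**Proposition 4.3.** *Let $\hat\pi_\rho$ be the policy of Algorithm 1, and put $\Delta^\rho_T(x)=(F_T^{KH}(x,\hat\pi_\rho)-2K\delta)_+$. Then, with $\alpha=2\tau$,*
$$\langle q,\Delta^\rho_T\rangle\le\alpha\quad\text{for all }T\in\mathcal V\text{ and }q\in\mathcal K_\rho.\tag{3}$$

### 4.3 Unknown Data Distribution and Performance Guarantee

We would like to take $\rho$ proportional to $\mu$ on $G$, but $\mu$ cannot be estimated in total variation from $N\ll n$ samples. It is enough for $\rho$ to pass one test per model. The tests come from convex duality.

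**Proposition 4.4.** *Suppose that, for every strictly positive $\rho$, the first half of the data determines functions $\Delta_T^\rho:X\to(-\infty,1]$ satisfying (3), where $\alpha^2\ge15\iota\log n/N$. Then the second half can be used to select $\rho$ so that, with probability at least $1-\zeta/2$,*
$$\langle q,\Delta^\rho_T\rangle\le17\alpha\quad\text{for all }T\in\mathcal V\text{ and all }q\in\mathcal K\text{ with }m_q\le\mu .$$

Our learner outputs $\hat\pi=\hat\pi_\rho$ for this $\rho$.

**Theorem 4.5.** *With probability at least $1-\zeta$, the following holds simultaneously for every $C$ and every round-trip $(H,\delta,C)$-covered $q$:*
$$\mathbb E_{x\sim q}F^{KH}_{T^*}(x,\hat\pi)\le2K\delta+O\!\left(C\sqrt{\frac{KH\,n^{1/k}\log(2N|\mathcal M|/\zeta)}{N}}\right).$$
*The implied constant is absolute.*

The bound has no other dependence on the numbers of states and actions. The test distribution may be chosen after seeing $\hat\pi$.

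### 4.4 Planning with Abstract Goals

In [1], a goal is a feature $\phi(g)$ of a state, such as the position of an object. Let $\phi$ be any known map on $G$. A *$\phi$-policy* is told only $(s,\phi(g))$, and it succeeds on reaching any $g'\in G$ with $\phi(g')=\phi(g)$. Write $F^{t,\phi}_T$ for its failure probability.

The weight (2) is now unavailable, because $g$ is hidden. Instead, the planner walks freely for $k-1$ legs and then follows a $k$-leg walk conditioned to end in the requested goal. The second phase is hindsight relabeling applied to the planner's own random choices.

**Theorem 4.6.** *For $k\ge\log n$, there is a learner that outputs a $\phi$-policy $\hat\pi$ with the following property. With probability at least $1-\zeta$, for every $C$ and every round-trip $(H,\delta,C)$-covered $q$,*
$$\mathbb E_{x\sim q}F^{KH,\phi}_{T^*}(x,\hat\pi)\le2K\delta+\frac{2\log n}{k}+O\!\left(C\sqrt{\frac{KH\iota}{N}}\right).$$

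## 5 Lower Bounds

We ask three questions about Theorem 4.5 and answer each in the negative:

1. Can the factor $n^{\Theta(1/K)}$ or the term $K\delta$ be avoided?
2. Can $C/\sqrt N$ be improved toward the specialist's $C/N$?
3. Can the round-trip assumption be dropped?

A *family* consists of pairs $(T_\theta,q_\theta)$ and a common $\mu$, with $\mathcal M=\{T_\theta\}$. Coverage of $q_\theta$ refers to $T^*=T_\theta$. The family *forces failure $\eta$ at horizon $t$* if every learner has some $\theta$ for which $\mathbb E_{x\sim q_\theta}F^t_{T_\theta}(x,\hat\pi)$ is at least $\eta$ in expectation. The learner may be randomized and may know the whole family, including $\mu$.

### 5.1 Speed Versus Data

**Theorem 5.1.** *Let $K,L\ge1$ be integers, and put $D=(K+2)^L$, $H=2L+1$ and $C=2H(K+2)^2$. There are families of $2D$ models, with $D^{6K}\le n\le D^{9K}$, in which every $q_\theta$ has uniform start and goal marginals and the following hold for all $N\le D$.*

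*(a) One family is deterministic, is round-trip $(H,0,C)$-covered, and forces failure $1/4$ at horizon $KH$.*

*(b) For each $\delta\in(0,1)$, one family is round-trip $(H,\delta,C)$-covered and forces failure $\frac14\big(1-(1-\delta)^{K+1}\big)$ at every horizon.*

Here $H$, $C$ and $\log|\mathcal M|$ are polylogarithmic in $n$. By Proposition 4.1, a specialist solves (a) to any constant accuracy with $\mathrm{polylog}(n)$ samples and no slowdown. A generalist needs more than $n^{1/(9K)}$ samples, although it knows both marginals of the test distribution.

**Corollary 5.2.** *Consider generalists with slowdown $K(n)$ that must achieve failure at most $1/10$, with probability at least $9/10$, on all round-trip $(H,0,C)$-covered distributions. A sample complexity polynomial in $H$, $C$, $\log|\mathcal M|$ and $\log n$ is attainable if $K(n)=\Omega(\log n/\log\log n)$. It is unattainable if $K(n)=o(\log n/\log\log n)$.*

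### 5.2 The Rate

**Theorem 5.3.** *For all $C\ge2$ and $N\ge2$, there is a deterministic, round-trip $(3,0,C)$-covered family with $n,|\mathcal M|=O(N)$ that forces failure $\min\{1/4,\ C/(48\sqrt N)\}$ at every horizon.*

On these instances, Theorem 4.5 with $k=\lceil\log n\rceil$ gives $O(C\log N/\sqrt N)$.

### 5.3 One-Way Tasks

**Theorem 5.4.** *For every $D\ge2$, there is a deterministic, $(2,0,4)$-covered family with $n=2D^2$ and $|\mathcal M|=2D$ that forces failure $1/4$ at every horizon whenever $N\le D$.*

## 6 Conclusion

One offline goal-conditioned policy can serve every task distribution whose round trips the data cover on average. At slowdown $K$, the price is a factor $n^{\Theta(1/K)}$ in samples, and random subgoals attain it. This gives subgoal planning a statistical role: it prevents a downstream user from concentrating on the errors of the low-level policy.

Our results assume a realizable model class, and we make no claim of computational efficiency. The lower bounds treat the losses in Theorem 4.5 one at a time. The exact exponent of $n$, which lies between $1/(9K)$ and $2/(K+1)$ for odd $K$, remains open.

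## Appendix A: Additional Technical Background

We use four standard facts.

**(A1) Bretagnolle–Huber inequality.** For distributions $P$ and $Q$, we have $\sum_w\min\{P(w),Q(w)\}\ge\frac12e^{-\mathrm{KL}(P\|Q)}$.

**(A2) Entropy minimization.** For distributions $p$ and $u$, we have $\langle p,f\rangle+\mathrm{KL}(p\|u)\ge-\log\langle u,e^{-f}\rangle$. Suppose $p^\circ$ minimizes the left side over a compact convex set of distributions. Then its value at any $p$ in that set exceeds the minimum by at least $\mathrm{KL}(p\|p^\circ)$. This is Csiszár's Pythagorean inequality.

**(A3) Chernoff bounds.** Let $\bar Y$ be the average of $b$ i.i.d. variables in $[0,1]$. If their mean is at most $\nu$, then $\Pr(\bar Y\ge2\nu)\le e^{-b\nu/3}$. If it is at least $\nu$, then $\Pr(\bar Y\le\nu/2)\le e^{-b\nu/8}$.

**(A4) Minimax theorem.** A continuous convex–concave function on a product of compact convex subsets of Euclidean spaces satisfies $\min\max=\max\min$.

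At a fixed horizon, every policy is equivalent to a mixture of finitely many deterministic history-dependent policies. The vectors $(F^t_T(x,\pi))_{T,x}$ therefore form a polytope, so the minimum defining $R$ is attained. The failure vectors of $\phi$-policies form a polytope for the same reason.

## Appendix B: Proofs

### B.1 Proof of Proposition 4.1

**Properties of $R$.** Monotonicity and homogeneity are immediate. Given $q$ and $q'$, mix $\pi_q$ and $\pi_{q'}$ on task $x$ in proportion $q(x):q'(x)$. Convexity of $(\cdot)_+$ gives $R(q+q')\le R(q)+R(q')$, so $R$ is convex. Together with monotonicity and $R(q)\le\|q\|$, this gives $|R(q)-R(q')|\le\|q-q'\|$.

**Estimation.** Let $\Lambda(T)$ be the log-likelihood ratio of $T$ to $T^*$ on the first half of the data. Put
$$h_T(s,a)=\sum_{s'}\Big(\sqrt{T(s'\mid s,a)}-\sqrt{T^*(s'\mid s,a)}\Big)^2 .$$
Then $\mathbb Ee^{\Lambda(T)}\le1$ and $\mathbb Ee^{\Lambda(T)/2}=(1-\langle\mu,h_T\rangle/2)^{N/2}$. By Markov's inequality, outside an event of probability $2|\mathcal M|e^{-\iota}\le\zeta/2$, every $T$ satisfies
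$$\Lambda(T)\le\iota,\qquad\Lambda(T)/2\le\iota-N\langle\mu,h_T\rangle/4 .$$
The first inequality gives $T^*\in\mathcal V$. Every $T\in\mathcal V$ has $\Lambda(T)\ge-\iota$, so the second gives $\langle\mu,h_T\rangle\le6\iota/N$.

**Change of model.** Put $\lambda=1/(2H)$ and $\tilde T=\min\{T,(1+\lambda)T^*\}$. Run $\pi^*$ under $T$, and flag each transition with probability $1-\tilde T/T$. Young's inequality gives
$$T\le(1+\lambda)T^*+(1+1/\lambda)\big(\sqrt T-\sqrt{T^*}\big)^2.$$
Hence a step from $(s,a)$ is flagged with probability at most $3Hh_T(s,a)$.

An unflagged history of at most $H$ steps has at most $(1+\lambda)^H\le5/3$ times its probability under $T^*$. A failed run is either unflagged or has a first flag before the goal is hit. Therefore
$$F^H_T(x,\pi^*)\le\tfrac53\Big(F^H_{T^*}(x,\pi^*)+3H\langle d_x^{\pi^*},h_T\rangle\Big).$$
On the support of $q$, this gives $\ell_T(x,\pi^*)\le5H\langle d^{\pi^*}_x,h_T\rangle$. By (1), $R(q)\le5HC\cdot6\iota/N=C\varepsilon$. The last claim follows because $T^*\in\mathcal V$. ∎

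### B.2 Proof of Proposition 4.2

**(a)** Let $(Z_j)$ be the stationary $W$-walk. Let $\mathcal H_j$ be the conditional entropy of $Z_j$ given $Z_0$, so that $\mathcal H_0=0$ and $\mathcal H_k\le\log n$. Define
$$I_j=\mathbb E_{(s,g)\sim p}\,\mathrm{KL}\big(W^{j-1}(s,\cdot)\,\|\,W^j(g,\cdot)\big).$$
Since $(Z_1,Z_0)\sim p$,
$$I_j=\mathbb E\log\frac{W^{j-1}(Z_1,Z_j)}{W^j(Z_0,Z_j)}=\mathcal H_j-\mathcal H_{j-1}.$$
Data processing gives $I_{j+1}\le I_j$. Summing over $j\le k$ yields
$$I_k\le\frac{\log n}{k}.\tag{4}$$
This holds for every symmetric distribution $p$.

Next, $\mathbb E_{s\sim m_p}[1/c(s)]\le1/\tau$. Jensen's inequality therefore gives
$$\mathbb E_p\log\min\{c(s),c(g)\}\ge-\log\mathbb E_p\Big[\frac1{c(s)}+\frac1{c(g)}\Big]\ge\log\frac\tau2 .$$
By symmetry, $\langle p,v_p\rangle$ is the expectation under $p$ of the sum of (2) over $w$. Jensen's inequality, (A1) and (4) now give
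$$\langle p,v_p\rangle\ge\exp\Big(\log\frac\tau2-\log2-I_k\Big)\ge\beta .$$

**(b)** Let $P_s$ be the law of the unconditioned walk from $s$. Under $\tilde\Gamma_p^{s,g}$, a first walk $\omega$ ending at $w$ has mass at most
$$c(s)W^{k-1}(s,w)\cdot\frac{P_s(\omega)}{W^{k-1}(s,w)}=c(s)P_s(\omega).$$
Moreover, $\sum_gq(s,g)c(s)\le\rho(s)c(s)=\tau m_p(s)$. After summing over tasks, the first walk is thus dominated by $\tau$ times the stationary walk. The same argument applies to the walk from $g$.

Each step of the stationary walk has law $p$ in either direction. This proves the bound for $\tilde\Gamma_p$. Since $p$ and $q$ are symmetric, it also holds for the reversed routes, and hence for $\Gamma_p$. ∎

### B.3 Proof of Proposition 4.3

Suppose first that $\mathcal P$ is nonempty. Let $\Phi_t$ be the minimum over $\mathcal P$ of $\langle p,\sum_{j\le t}v_{p_j}\rangle+\mathrm{KL}(p\|\mathrm{Unif}(X))$, so that $\Phi_0\ge0$. Both parts of (A2), followed by Proposition 4.2(a), give
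$$\Phi_t-\Phi_{t-1}\ge-\log\langle p_t,e^{-v_{p_t}}\rangle\ge(1-1/e)\langle p_t,v_{p_t}\rangle\ge(1-1/e)\beta .$$
The KL term is at most $2\log n$. Hence every $p\in\mathcal P$ satisfies
$$\langle p,\bar v\rangle\ge(1-1/e)\beta-\frac{2\log n}{B}\ge\frac\beta2.\tag{5}$$

Fix $q\in\mathcal K_\rho$, and let $U=\{x:\bar v(x)<\beta/2\}$. This set is symmetric. If $q(U)\ge\tau$, then $p=q|_U/q(U)$ satisfies $\tau p\le q$, so $p\in\mathcal P$. This is impossible if $\mathcal P$ is empty, and otherwise it contradicts (5). Thus $q(U)<\tau$.

For $x\notin U$, a union bound over the legs gives
$$\Delta^\rho_T(x)\le\frac{2}{B\beta}\sum_t\sum_z\Gamma^x_{p_t}(z)\sum_{i=1}^K\ell_T\big((z_{i-1},z_i),\pi_{p_t}\big).$$
For $T\in\mathcal V$, we have $\tau\langle p_t,\ell_T(\cdot,\pi_{p_t})\rangle\le R(\tau p_t)\le\varepsilon$. Proposition 4.2(b) now yields
$$\langle q,\Delta^\rho_T\rangle\le\tau+\frac{2K\varepsilon}{\beta}=2\tau.\qquad∎$$

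### B.4 Proof of Proposition 4.4

We may assume $\alpha\le1$, since otherwise any $\rho$ works.

**Dual tests.** Fix $\rho$ and $T$, and abbreviate $\Delta=\Delta^\rho_T$. For $q\in\mathcal K$, put
$$\kappa(s)=\min\{1,\rho(s)/m_q(s)\},\qquad q'(s,g)=q(s,g)\min\{\kappa(s),\kappa(g)\},$$
with $\kappa(s)=1$ if $m_q(s)=0$. Then $q'\in\mathcal K_\rho$ and $\|q-q'\|\le2\|(m_q-\rho)_+\|$. Since $\Delta\le1$, (3) gives
$$\min_{y\in[0,2]^G}\big[\langle q,\Delta\rangle-\langle m_q-\rho,y\rangle\big]=\langle q,\Delta\rangle-2\|(m_q-\rho)_+\|\le\langle q',\Delta\rangle\le\alpha .$$
By (A4), there is $y_T\in[0,2]^G$, determined by $\rho$ and the first half of the data, such that
$$\langle q,\Delta^\rho_T\rangle+\langle\rho,y_T\rangle\le\alpha+\langle m_q,y_T\rangle\quad\text{for all }q\in\mathcal K.\tag{6}$$
Taking $q=0$ shows that $\langle\rho,y_T\rangle\le\alpha$. Extend $y_T$ by zero outside $G$.

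**Selection.** Start with uniform $\rho$, and run at most $J=\lfloor\log n/\alpha\rfloor+1$ rounds. In each round, average every $y_T$ over the source states of $b=\lceil2\iota/\alpha\rceil$ fresh transitions. If all averages are at most $8\alpha$, return $\rho$. Otherwise pick a violating $T$ and replace $\rho$ by
$$\rho\,(1+y_T)\big/\big(1+\langle\rho,y_T\rangle\big).$$
If the rounds run out, return any $\rho$. Since $J\le2.5\log n/\alpha$ and $b\le3\iota/\alpha$, the procedure uses $Jb\le N/2$ transitions.

Apply (A3) to $y_T/2$, conditionally on the past. Outside an event of probability $J|\mathcal M|e^{-\iota}\le\zeta/2$, the following hold in every round:

- an average above $8\alpha$ implies $\langle\mu,y_T\rangle>4\alpha$;
- an average at most $8\alpha$ implies $\langle\mu,y_T\rangle<16\alpha$.

The potential $\sum_{s\in G}\mu(s)\log\rho(s)$ starts at $-\log n$ or higher and is never positive. Since $\log(1+y)\ge y/2$ on $[0,2]$, each update raises it by at least $\langle\mu,y_T\rangle/2-\langle\rho,y_T\rangle>\alpha$. The procedure therefore stops within $J$ rounds. At that point, (6) gives $\langle q,\Delta^\rho_T\rangle\le17\alpha$ for all $q\in\mathcal K$ with $m_q\le\mu$. ∎

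### B.5 Proof of Theorem 4.5

Take $\alpha=2\tau$. Since $kn^{1/k}\ge\log n$,
$$\alpha^2=960KHn^{1/k}\iota/N\ge15\iota\log n/N.$$
Work on the events of Propositions 4.1 and 4.4.

Let $\bar q=(q+q^\top)/2$. The comparator's first action is taken at the start state, so (1) implies $m_{\bar q}\le C\mu$, and in particular $C\ge1$. Also $R(\bar q)\le C\varepsilon$. Hence $\bar q/C$ lies in $\mathcal K$ and has marginal at most $\mu$. Since $q\le2\bar q$ and $T^*\in\mathcal V$,
$$\mathbb E_qF^{KH}_{T^*}(x,\hat\pi)\le2K\delta+2\langle\bar q,\Delta^\rho_{T^*}\rangle\le2K\delta+34C\alpha.\qquad∎$$

### B.6 Proof of Theorem 4.6

In this proof, put $\eta=\log n/k$, $\tau=2\sqrt{K\varepsilon}$, $\alpha=8\sqrt{K\varepsilon}$ and
$$\Delta_T(x)=\big(F_T^{KH,\phi}(x,\pi)-2K\delta\big)_+-\eta .$$
It suffices to show that, for every $\rho$, some $\phi$-policy satisfies (3). The learner can then choose one, because (3) involves only the first half of the data. Proposition 4.4 applies since $K\ge\log n$, and the argument of B.5 gives the bound $2K\delta+2\eta+34C\alpha$.

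Consider the payoff $\sum_{T\in\mathcal V}\lambda_T\langle q_T,\Delta_T\rangle$, where $\lambda$ is a distribution on $\mathcal V$ and each $q_T\in\mathcal K_\rho$. It is convex in the policy's vector of failure probabilities. It is linear in $(\lambda_Tq_T)_T$, which ranges over a compact convex set. By (A4), we may fix $\lambda$ and the $q_T$ and exhibit a policy with payoff at most $\alpha$.

Write $\sum_T\lambda_Tq_T=\sigma p$, where $p$ is a symmetric distribution. The case $\sigma=0$ is trivial. Convexity gives $\sigma R(p)\le\varepsilon$. Let $W$ be the walk defined by $p$.

The policy draws a $(k-1)$-step walk from $s$, ending at some $w$. It then draws a $k$-step walk from $w$ conditioned to end in $\phi^{-1}(\phi(g))$, and it executes all legs with $\pi_p$. On the support of $p$, the conditioning is well defined, because $W^k(w,g)\ge W^{k-1}(w,s)W(s,g)>0$. Where a draw is undefined, the policy acts arbitrarily.

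Call $(s,g,w)$ *good* if
$$\sigma m_p(s)\ge\tau\rho(s),\qquad\sigma m_p(g)\ge\tau\rho(g),\qquad W^{k-1}(s,w)\le e^2W^k(g,w).$$

**Bad triples.** Under the measure $\sigma p(s,g)W^{k-1}(s,w)$, each of the first two conditions fails on mass at most $\tau$. For the third, put $Y=\log\big(W^{k-1}(s,w)/W^k(g,w)\big)$. The variable $Y+e^{-Y}-1$ is nonnegative and exceeds $1$ when $Y>2$. Under the normalized measure its mean is at most $\eta$, by (4) and $\mathbb Ee^{-Y}\le1$. Bad triples thus have total mass at most $2\tau+\sigma\eta$.

**Good triples.** Fix $T$ with $\lambda_T>0$, and restrict $q_T(s,g)W^{k-1}(s,w)$ to good triples. Since $m_{q_T}\le\rho$, the first walk is dominated by $\sigma/\tau$ times the stationary walk. The pair $(w,g)$ has mass at most
$$\frac{e^2\sigma}{\tau}m_p(g)W^k(g,w)=\frac{e^2\sigma}{\tau}m_p(w)W^k(w,g).$$
Sum over $g$ in a fiber of $\phi$, and multiply by the conditional law of the second walk. This shows that the second walk is dominated by $e^2\sigma/\tau$ times the stationary walk. The total of $\ell_T(\cdot,\pi_p)$ over all legs is therefore at most $e^2K\sigma R(p)/\tau\le8K\varepsilon/\tau$.

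Charge $1$ to each bad triple, and use the union bound over legs on good triples. The payoff is at most $(2\tau+\sigma\eta)+8K\varepsilon/\tau-\sigma\eta=\alpha$. ∎

### B.7 A Two-Gate Lemma

All three lower bounds have the same form. We specify a base kernel $T_0$ with an absorbing state $\bot\notin G$, and $2D$ sets of state–action pairs called *gates*. Of these, $D$ are *rows* and $D$ are *columns*. For a gate $\theta$, the model $T_\theta$ sends every pair in $\theta$ to $\bot$ and otherwise equals $T_0$.

We also specify task distributions $q_{ij}$ for $i,j\in[D]$. If $\theta$ is row $i$, then $q_\theta$ is the average of $q_{ij}$ over $j$. If $\theta$ is column $j$, it is the average over $i$.

**Lemma B.1.** *Suppose that $N\mu(\theta)\le1/4$ for every gate. Suppose also that, under $T_0$, for all $i,j$ and every task in the support of $q_{ij}$, every policy has probability at most $\xi$ of succeeding within $t$ steps while using neither row $i$ nor column $j$. Then the family forces failure $(1-\xi)/4$ at horizon $t$.*

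*Proof.* The success probability under $T_\theta$ equals the probability under $T_0$ of succeeding without using $\theta$. By inclusion–exclusion, every policy and every $x$ in the support of $q_{ij}$ satisfy
$$F^t_{T_{\mathrm{row}\,i}}(x,\pi)+F^t_{T_{\mathrm{col}\,j}}(x,\pi)\ge1-\xi.$$
Couple the datasets so that the data under $T_\theta$ equal the data under $T_0$ whenever no sampled pair lies in $\theta$. Use the same learner randomness in all models. With probability at least $1/2$, the sample misses both row $i$ and column $j$, and the learner then outputs the same policy in these two models. Its two expected failure probabilities on $q_{ij}$ therefore sum to at least $(1-\xi)/2$. Averaging over $(i,j)$ shows that the mean failure over the $2D$ gates is at least $(1-\xi)/4$. ∎

### B.8 Proofs of Theorem 5.1 and Corollary 5.2

Put $r=K+2$ and $Q=r^2$. Identify a *word* $u\in[Q]^{2L}$ with the vector $\sum_{t=1}^{2L}e_{t,u(t)}$ in $\mathbb F_2^{[2L]\times[Q]}$. There are $Q^{2L}=D^4$ words.

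**Step 1: independent words.** We claim that there are words $u_1,\dots,u_D$ of which any $K+1$ or fewer are linearly independent. Draw them independently and uniformly.

A given nonempty set of $l\le K+1$ words sums to zero only if $l$ is even and, at every position, the $l$ symbols can be matched into equal pairs. At one position, this has probability at most
$$(l-1)!!\,Q^{-l/2}\le(K/Q)^{l/2}\le r^{-l/2}.$$
Over all $2L$ positions, the probability is at most $D^{-l}$. The union bound gives $\sum_{l\ge2\text{ even}}1/l!<1$, which proves the claim.

**Step 2: no short detours.** A *move of row $i$* is a tensor $u_i\otimes u$, where $u$ is any word. A *move of column $j$* is a tensor $u\otimes u_j$. There are at most $2D^5$ moves.

Consider at most $K$ moves, taken from rows other than $i$ and columns other than $j$. By Step 1, some linear functional $f$ has $f(u_i)=1$ and vanishes on $u_{i'}$ for every row $i'$ used. Likewise, some $f'$ has $f'(u_j)=1$ and vanishes on $u_{j'}$ for every column $j'$ used. Then $f\otimes f'$ vanishes on each move and equals $1$ on $u_i\otimes u_j$. Hence
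$$u_i\otimes u_j+(\text{sum of the moves})\neq0.\tag{7}$$

**Step 3: compression.** As $D\ge3$, there are at most $D^2(2D^5+1)^K\le D^{6K+2}$ vectors of the form (7), including those with no moves. Let $m$ be the least integer with $2^m>D^{6K+2}$. A uniformly random linear map into $\mathbb F_2^m$ sends a given nonzero vector to zero with probability $2^{-m}$. So some linear map $\psi$ is nonzero on all the vectors (7). Put $G=\mathbb F_2^m$. Then
$$D^{6K}\le n\le2D^{6K+2}\le D^{9K}.$$

**Step 4: the MDP.** At $z\in G$, the agent chooses one of the $2D$ rows and columns $\theta$ and enters the state $(z,\theta,1)$. These entry actions, over all $z$, form gate $\theta$.

At $(z,\theta,t)$, the agent chooses a symbol $a\in[Q]$. This adds $\psi(u_i\otimes e_{t,a})$ to $z$ if $\theta$ is row $i$, and $\psi(e_{t,a}\otimes u_j)$ if $\theta$ is column $j$. Call the result $z'$. The next state is $(z',\theta,t+1)$ if $t<2L$, and $z'\in G$ if $t=2L$.

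Each passage from $G$ back to $G$ thus takes exactly $H$ steps and adds the image of one move. Let $\mu$ be the normalized occupancy of the uniformly random policy over one passage from a uniform start. Every gate has mass $1/(2DH)$. Every pair outside $\bot$ has mass at least $1/(2DHnQ)$.

Let $q_{ij}$ be uniform on the tasks $(z,z+\psi(u_i\otimes u_j))$ with $z\in G$. It is symmetric and has uniform marginals.

**Step 5: coverage.** Suppose that $\theta$ is row $i$; the column case is symmetric. For $j'\ne j$, the tensor $u_i\otimes u_{j'}$ is a move of column $j'$. By Step 3, the distributions $q_{ij}$ therefore have disjoint supports as $j$ varies.

On a task from $q_{ij}$, the comparator enters column $j$ and spells $u_i$. It succeeds in $H$ steps. At every step, $j$ is uniform and the current $z$ is uniform given $j$. Each pair therefore has averaged visit count at most $1/(nD)$, and (1) holds with $C=2HQ$.

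**Step 6: conclusion.** By Step 3, solving a task from $q_{ij}$ without row $i$ or column $j$ takes at least $K+1$ passages. For $N\le D$, we have $N\mu(\theta)\le1/(2H)\le1/4$. Lemma B.1 with $t=KH$ and $\xi=0$ proves (a).

For (b), modify $T_0$ so that every entry action leads to $\bot$ with probability $\delta$, and keep $\mu$ unchanged. The comparator now fails with probability $\delta$, and its visit counts do not increase. Lemma B.1 applies at every horizon with $\xi=(1-\delta)^{K+1}$. ∎

*Proof of Corollary 5.2.* Suppose $K(n)=\Omega(\log n/\log\log n)$. Apply Theorem 4.5 with $k=\Theta(\log n/\log\log n)$ chosen so that $2k-1\le K(n)$. Then $n^{1/k}=\mathrm{polylog}(n)$.

Now suppose $K=K(n)=o(\log n/\log\log n)$. The integer $L=\lfloor\log n/(9K\log(K+2))\rfloor$ is positive for large $n$. Take the family of Theorem 5.1(a), and pad $G$ to size $n$ with isolated states. Then $D\ge n^{1/(18K)}=(\log n)^{\omega(1)}$, while $H$, $C$ and $\log|\mathcal M|$ are polylogarithmic in $n$. The required guarantee implies expected failure at most $1/5$, so it needs $N>D$. ∎

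### B.9 Proof of Theorem 5.3

Let $D=\lceil\sqrt N\rceil$. The set $G$ consists of states $s_{ij}$ and $g_{ij}$ for $i,j\in[D]$, together with two states $o$ and $o'$. Each row or column $\theta$ has an entrance state and an exit state. The actions are as follows:

- From $s_{ij}$, the agent moves to the entrance of row $i$ or of column $j$.
- The only action at the entrance of $\theta$ leads to its exit. This pair is gate $\theta$.
- From the exit of $\theta$, the agent moves to any $g_{ij}$ in that row or column.
- From $g_{ij}$, it moves to $s_{ij}$.
- The states $o$ and $o'$ lead to each other.

Give the two pairs at $o$ and $o'$ mass $1/4$ each. Spread the remaining half of $\mu$ uniformly over the other $5D^2+2D$ pairs listed. Each of those has mass between $1/(12D^2)$ and $1/(10D^2)$.

Let $q_{ij}$ be the point mass at $(s_{ij},g_{ij})$. Lemma B.1 applies at every horizon with $\xi=0$. Now replace $q_\theta$ by the mixture with weight $\eta=\min\{1,C/(6D)\}$ on $q_\theta$ and the rest on the task $(o,o')$. The forced failure is at least $\eta/4\ge\min\{1/4,\ C/(48\sqrt N)\}$.

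The comparator uses the intact gate and returns directly. Under the symmetrized mixture, the pairs at $o$ and $o'$ have visit count at most $1/2$. All other pairs have visit count at most $\eta/(2D)$. The coverage constant is therefore at most $\max\{2,6\eta D\}\le C$. ∎

### B.10 Proof of Theorem 5.4

Let $G$ consist of two copies of $\mathbb Z_D^2$, one of start states and one of absorbing goal states. At a start state $s$, the action $(l,z)\in\{1,2\}\times\mathbb Z_D$ leads to the intermediate state $(l,s_l,z)$. From there, $D$ actions lead to the $D$ goals $g$ with $g_l=z$. Let $\mu$ be uniform on these $4D^3$ pairs.

Row $i$ consists of the pairs $(s,(1,z))$ with $s_1+z=i$. Column $j$ consists of the pairs $(s,(2,z))$ with $s_2+z=j$. Each gate has mass $1/(4D)$.

Let $q_{ij}$ be uniform on the start–goal pairs with $s_1+g_1=i$ and $s_2+g_2=j$. Every successful path uses row $i$ or column $j$. For $N\le D$, Lemma B.1 applies at every horizon with $\xi=0$.

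If $\theta$ is row $i$, then $(s_1,s_2,g_2)$ and $(s_2,g_1,g_2)$ are both uniform under $q_\theta$. The comparator takes $l=2$, so each of its two steps is uniform over $D^3$ pairs. Thus (1) holds with $C=4$. The column case is symmetric. ∎
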